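\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}

\title{Very Deep Linear Networks Learn All at Once:\\ Cutoff and Kernel Growth in Dynamical Mean Field Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamical mean field theory (DMFT) of Bordelon and Pehlevan describes infinite-width networks of depth $L$ and feature learning strength $\gamma_0$. Its perturbation series is governed by $\gamma_0^2L$, so every fixed $\gamma_0$ becomes non-perturbative at large depth. We analyze this regime for linear networks with Gaussian initialization and no skip connections. For every dataset, we prove that the normalized loss curve converges to a step function. The step occurs at time $\theta_*/(\gamma_0\sqrt{y^\top K^xy}\,L^{3/2})$, where $\theta_*$ is a universal constant, and all modes of the data are fitted within a window $O(L^{-2}\log^3L)$. The total weight displacement vanishes, at the exact order $L^{-1}\log^{3/2}L$, while the last feature kernel diverges. For whitened data we obtain bounds uniform in $L$ and $\gamma_0$. They show that the last kernel develops a spike of size $L^{1+o(1)}$ and that the lazy part of the network ends at layers of order $L/\log L$. These effects are due to the response functions: the gradient independence approximation predicts that the same network is lazy in every layer.
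\end{abstract}

\section{Introduction}

At infinite width, gradient flow in the mean field or $\mu$P parameterization is described by self-consistent equations for two-time kernels and response functions \cite{BP,YH}. Bordelon and Pehlevan \cite{BP} include a scalar $\gamma_0$ that controls feature learning, and they give closed equations for linear networks of any depth $L$. They solve these explicitly for one hidden layer and whitened data, where the kernel acquires a spike of size $\sqrt{1+\gamma_0^2|y|^2}$. For deeper networks they observe numerically that kernels move more as $L$ grows at equal $\gamma_0$, and they identify $\gamma_0^2L$ as the parameter of perturbation theory.

This raises a question: \emph{if $\gamma_0$ is held fixed and the network is made deeper, how does it train, and what kernels does it learn?} Perturbation theory does not apply, because $\gamma_0^2L\to\infty$. The usual theory of rich linear networks, which assumes that learned weights dominate the initial ones, does not apply either, because the weights turn out to barely move. Our contributions are the following.
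\begin{enumerate}
\item For arbitrary data, we prove that training has a cutoff at a time of order $L^{-3/2}$, and we identify its constant. The limiting loss curve depends on the data only through the number $y^\top K^xy$.
\item We determine the final weight displacement up to constants. We also show that the neural tangent kernel (NTK) grows by a factor of at least $L/\log^3L$ in every direction.
\item For whitened data, we bound the final kernel of every layer, with absolute constants, for $\gamma_0|y|\sqrt L$ ranging from a constant to $e^{cL}$.
\end{enumerate}

\subsection{Related Works}

Chizat, Colombo, Fern\'andez-Real and Figalli \cite{CCFF} represent the infinite-width limit of a linear network as a deterministic linear network on a sequence space, and they prove exponential convergence at fixed depth. The operator model in our proofs is a version of that representation, and of the Fock space model of circular operators \cite{VDN}. The linear DMFT was extended to proportional width and data in \cite{BP25}. Bhandarkar and Hanin \cite{BH} study early feature learning in the same parameterization. Large-depth asymptotics for the static, Bayesian counterpart of our problem appear in \cite{LBP}. Depth limits of training have been developed for residual networks with downscaled branches \cite{TP6,BNLHP,ZH}.

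The exponent $3/2$ is known from analyses of the first gradient step in deep multilayer perceptrons \cite{JHJ,CN}. It also appears in free probability, in the strong Haagerup inequality \cite{KS} and in the resolvent growth of circular operators \cite{HKS}. These estimates motivated Appendix~\ref{app:chain}. The scaling arguments of \cite{JHJ,CN} concern order-one feature changes. Here such changes occur while the output is still $O(L^{-1/2})$, and we must follow the dynamics from there to zero excess loss.

Plateaus followed by rapid learning are familiar at fixed depth with small initialization or large $\gamma_0$ \cite{Saxe,AMSP}; see \cite{WKT} for the effect of depth on training time from small initialization. The plateau studied here is produced by depth alone, at the standard initialization scale. We borrow the word cutoff from Markov chains \cite{Dia}. To our knowledge, neither the cutoff nor the final-kernel estimates below were previously known.

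\section{Problem Setup and Definitions}

Fix inputs $x_1,\dots,x_P$ with Gram matrix $K^x$, and labels $y\in\mathbb R^P$. The network is
\[
h^1_\mu=W^0x_\mu,\qquad h^{\ell+1}_\mu=N^{-1/2}W^\ell h^\ell_\mu,\qquad f_\mu=(\gamma_0N)^{-1}W^Lh^L_\mu ,
\]
with independent standard Gaussian initial weights. It is trained by gradient flow with learning rate $\gamma_0^2N$ on $\cL=\frac12|\Delta|^2$, where $\Delta=y-f$. We take $N\to\infty$ first and study the resulting equations of \cite{BP}.

In layer $\ell\in\{1,\dots,L\}$, let $u^\ell$ and $r^\ell$ be independent centered Gaussian processes with covariances $H^{\ell-1}$ and $G^{\ell+1}$. The preactivation and gradient fields and their kernels satisfy
\begin{equation}\label{eq:dmft}
\begin{gathered}
h^\ell=u^\ell+\gamma_0C^\ell g^\ell,\qquad g^\ell=r^\ell+\gamma_0D^\ell h^\ell,\\
H^\ell_{\mu\alpha}(t,s)=\langle h^\ell_\mu(t)h^\ell_\alpha(s)\rangle,\qquad G^\ell(t,s)=\langle g^\ell(t)g^\ell(s)\rangle .
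\end{gathered}
\end{equation}
Here $C^\ell,D^\ell$ are causal integral operators. Their kernels for $s\le t$, and the response functions $A,B$, are
\begin{equation}\label{eq:resp}
\begin{aligned}
C^\ell_\mu(t,s)&=A^{\ell-1}_\mu(t,s)+\textstyle\sum_\alpha H^{\ell-1}_{\mu\alpha}(t,s)\Delta_\alpha(s),& A^\ell&=(I-\gamma_0^2C^\ell D^\ell)^{-1}C^\ell,\\
D^\ell_\mu(t,s)&=B^\ell_\mu(t,s)+G^{\ell+1}(t,s)\Delta_\mu(s),& B^{\ell-1}&=(I-\gamma_0^2D^\ell C^\ell)^{-1}D^\ell .
\end{aligned}
\end{equation}
The boundary values are $H^0=K^x$, $G^{L+1}=1$ and $A^0=B^L=0$. The predictions obey
\begin{equation}\label{eq:out}
\dot f=K^{NTK}\Delta,\qquad f(0)=0,\qquad K^{NTK}(t)=\sum_{\ell=0}^LG^{\ell+1}(t,t)H^\ell(t,t).
\end{equation}
These equations have a unique global solution (Lemma~\ref{lem:op}). The DMFT expression for the squared displacement $N^{-1}\|W^\ell(t)-W^\ell(0)\|_F^2$ is
\[
\epsilon_\ell(t)^2=\gamma_0^2\int_0^t\!\!\int_0^tG^{\ell+1}(s,s')\,\Delta(s)^\top H^\ell(s,s')\Delta(s')\,ds\,ds' .
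\]

Let $\hat y$ be the projection of $y$ on the range of $K^x$, and assume $\hat y\ne0$. The minimal loss is $\cL_*=\frac12|y-\hat y|^2$. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$.

\section{Cutoff at Fixed $\gamma_0$}

Define the normalized excess loss and the time unit
\[
\Lambda_L(t)=\frac{\cL(t)-\cL_*}{\cL(0)-\cL_*},\qquad t_L=\frac1{\gamma_0\sqrt{y^\top K^xy}\;L^{3/2}} .
\]

\begin{theorem}\label{thm:cut}
There is a universal constant $\theta_*\in(0,\infty)$ such that the following holds for every fixed dataset and $\gamma_0>0$, as $L\to\infty$. Implicit constants may depend on the data and on $\gamma_0$.
\begin{enumerate}
\item[(a)] $\Lambda_L(\theta t_L)\to1$ if $\theta<\theta_*$, and $\Lambda_L(\theta t_L)\to0$ if $\theta>\theta_*$.
\item[(b)] For each $\delta\in(0,\frac12)$, the time spent with $\delta\le\Lambda_L\le1-\delta$ is $O_\delta(L^{-2}\log^3L)$.
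\item[(c)] For large $L$, the displacements and equal-time kernels converge as $t\to\infty$, and their limits satisfy
\[
\sum_{\ell=0}^L\epsilon_\ell^2\asymp\frac{\log^3L}{L^2},\qquad
H^L\succeq\frac{cL}{\log^3L}\,\hat y\hat y^\top,\qquad
K^{NTK}\succeq\frac{cL^2}{\log^3L}\,K^x,\qquad
\|K^{NTK}\|\ge\frac{cL^2}{\log L}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cut}. The initial NTK is $(L+1)K^x$, so a lazy network would fit the eigenmodes of $K^x$ at their separate rates, over times of order $1/L$. The true network finishes earlier by a factor of order $\sqrt L$, and it fits all modes together. The proof also shows that no weights attaining the minimal loss are closer to the initialization, up to a constant factor.

\subsection{The Constant $\theta_*$}

During the plateau the errors $\Delta$ are essentially constant. With depth coordinate $z=\ell/L$ and time $\theta=t/t_L$, the kernels along the training direction obey parameter-free equations:
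\begin{equation}\label{eq:cont}
\begin{aligned}
\partial_z\mathsf c&=\Theta\odot H+\mathsf{cdc},&\partial_zH&=\mathsf{cd}H+H(\mathsf{cd})^\top+\mathsf cG\mathsf c^\top,\\
-\partial_z\mathsf d&=\Theta\odot G+\mathsf{dcd},&-\partial_zG&=\mathsf{dc}G+G(\mathsf{dc})^\top+\mathsf dH\mathsf d^\top .
\end{aligned}
\end{equation}
Products are compositions of integral operators in time, and $\Theta\odot H$ is the causal part of $H$. The boundary conditions are $(\mathsf c,H)=(0,1)$ at $z=0$ and $(\mathsf d,G)=(0,1)$ at $z=1$. Each composition raises the degree in the time variables, so \eqref{eq:cont} has a unique formal power series solution. Set
\[
\cF(\theta)=\int_0^\theta\!\!\int_0^1H(z;s,s)\,G(z;s,s)\,dz\,ds=\theta+\frac{\theta^3}9+\cdots .
\]
The constant $\theta_*$ is the radius of convergence of $\cF$. Before the cutoff, the output is proportional to $L^{-1/2}\cF(\theta)$. It becomes macroscopic when $\cF$ blows up.

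\section{Kernel Evolution on Whitened Data}

For $K^x=I$, the kernels change only in the direction $yy^\top$. Let $H^\ell_y$ and $K_y$ be the final values of $H^\ell$ and $K^{NTK}$ in this direction. Define
\[
\Gamma=\gamma_0|y|\sqrt L,\qquad \ell_*=\frac L{\log\Gamma}.
\]

\begin{theorem}\label{thm:ker}
Let $K^x=I$. There are absolute constants $\Gamma_0,c_0>0$ such that, whenever $\Gamma_0\le\Gamma\le e^{c_0L}$, the following bounds hold at the end of training with absolute constants.
\begin{enumerate}
\item[(a)] $H^1_y-1\asymp\ell_*^{-2}$ and $\max_\ell\epsilon_\ell\asymp\ell_*^{-3/2}$.
\item[(b)] $\frac12\exp\big(c(\ell/\ell_*)^{2/3}\big)\le H^\ell_y\le\exp(C\ell/\ell_*)$ for $1\le\ell\le L$.
\item[(c)] $\Gamma^2/\log\Gamma\lesssim H^L_y\lesssim\Gamma^2$.
\item[(d)] $H^\ell_yH^{L-\ell}_y\gtrsim\Gamma^2/\log\Gamma$ for $0\le\ell\le L$, and $K_y\gtrsim L\Gamma^2/\log\Gamma$.
\end{enumerate}
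\end{theorem}

The proof is in Appendix~\ref{app:white}. Part (b) locates the onset of feature learning: $H^\ell_y\to1$ if $\ell\ll\ell_*$, and $H^\ell_y\to\infty$ if $\ell\gg\ell_*$. At fixed $\gamma_0$ we have $\ell_*\asymp L/\log L$. The last layer then carries a spike of size $L^{1+o(1)}$, although every weight matrix has moved by only $O((\log L/L)^{3/2})$.

The NTK bound in (d) cannot be improved by a factor tending to infinity with $\Gamma$. Such an improvement would contradict (a), through the identity $H^1_y-1=\frac2L\int_0^\Gamma\Gamma'\,d\Gamma'/K_y(\Gamma')$.

\section{Approximation Schemes}

We compare these results with the two approximations considered in \cite{BP}.

\subsection{Gradient Independence}

This approximation sets all response functions $A^\ell,B^\ell$ to zero.

\begin{proposition}\label{prop:gi}
Under gradient independence, for fixed data and $\gamma_0$, we have $H^\ell=K^x+O(1/L)$ and $G^\ell=1+O(1/L)$, uniformly in the layer and in both times.
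\end{proposition}

The proof is in Appendix~\ref{app:gi}. The approximation therefore predicts that depth makes the network lazy, with ordinary exponential relaxation of the loss. It misses both the cutoff and the spike.

\subsection{Perturbation Theory}

At $\gamma_0=0$, equation \eqref{eq:resp} gives $A^\ell=C^\ell$. The responses thus accumulate through the layers: $C^\ell=\ell\,C^1$ and $D^\ell=(L+1-\ell)D^L$. Substituting into \eqref{eq:dmft} gives, for whitened data,
\[
H^\ell_y=1+\gamma_0^2|y|^2\frac{\ell(\ell+1)}{2(L+1)}+O(\gamma_0^4).
\]
Extrapolated to fixed $\gamma_0$, this has the right power of $L$ in the last layer, but it misplaces feature learning elsewhere (Table~\ref{tab}).

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}\hline
&Gradient independence&Second order in $\gamma_0$&Full DMFT\\\hline
$H^L_y-1$&$O(1/L)$&$L$&between $L/\log L$ and $L$\\\hline
$H^1_y-1$&$O(1/L^2)$&$1/L$&$\log^2L/L^2$\\\hline
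First $\ell$ with $H^\ell_y\ge2$&none&$\sqrt L$&$L/\log L$\\\hline
\end{tabular}
\caption{Orders of magnitude for whitened data at fixed $\gamma_0$, as $L\to\infty$.}\label{tab}
\end{table}

\section{Discussion}

At fixed $\gamma_0$, a very deep linear network spends almost all of its training time changing its features while its loss stays put. It then fits the whole dataset at once. Vanishingly small weight changes suffice, because the Gaussian initial weights amplify them coherently over about $L/\log L$ layers.

Our results concern linear networks with one output, a fixed dataset, and width taken to infinity before depth. The constant $\theta_*$ is characterized by a power series, and we have no closed form for it. The bounds in Theorem~\ref{thm:ker}(c) differ by a factor $\log\Gamma$. We expect the lower bound to be the true order, but we have not proved this. The precise kernel profile between the bounds in (b) also remains open.

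\appendix
\section*{Appendix}

\section{Operator Form of the DMFT}\label{app:op}

Let $\cH_0$ be the span of the inputs, and let $\cH_{L+1}=\mathbb R$. Consider nearest-neighbor walks that start at $0$ or at $L+1$ and afterwards stay in $\{1,\dots,L\}$. A walk starting at $0$ also carries a label from an orthonormal basis of $\cH_0$. For $1\le\ell\le L$, let $\cH_\ell$ be the Hilbert space whose orthonormal basis consists of the walks ending at $\ell$.

Appending a step defines isometries $a_\ell:\cH_\ell\to\cH_{\ell+1}$ for $0\le\ell<L$, and $b_\ell:\cH_{\ell+1}\to\cH_\ell$ for $1\le\ell\le L$. Put $a_L=0$ and $b_0=0$. Sorting walks by their last step gives
\begin{equation}\label{eq:cuntz}
b_\ell^*a_{\ell-1}=0,\qquad a_{\ell-1}a_{\ell-1}^*+b_\ell b_\ell^*=I\qquad(1\le\ell\le L).
\end{equation}

For Hilbert--Schmidt operators $V=(V_0,\dots,V_L)$, set $W_\ell=a_\ell+b_\ell^*+V_\ell$. Write $\epsilon_\ell=\|V_\ell\|_{HS}$ and $\|V\|^2=\sum\epsilon_\ell^2$. Define
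\[
h^0(x)=x,\quad h^{\ell+1}(x)=W_\ell h^\ell(x),\qquad g^{L+1}=1,\quad g^\ell=W_\ell^*g^{\ell+1},\qquad\beta=g^0 .
\]
Then $\beta\cdot x=\langle g^\ell,h^\ell(x)\rangle$ for every $\ell$, and $\beta=0$ when $V=0$. Also put
\[
\cK(x)=\|\nabla_V(\beta\cdot x)\|^2=\sum_{\ell=0}^L|g^{\ell+1}|^2|h^\ell(x)|^2 .
\]
With $f_\mu=\beta\cdot x_\mu/\gamma_0$ and $\xi=\gamma_0\sum_\mu\Delta_\mu x_\mu$, the gradient flow of $\gamma_0^2\cL$ is
\begin{equation}\label{eq:flow}
\dot V_\ell=g^{\ell+1}\otimes h^\ell(\xi),\qquad V(0)=0 .
\end{equation}
The vector field is polynomial and $\|V(t)\|^2\le t\gamma_0^2\cL(0)$, so this flow is global.

\begin{lemma}\label{lem:op}
The Gram kernels of $h^\ell_\mu=h^\ell(x_\mu)$ and $g^\ell$ along \eqref{eq:flow} give the unique continuous solution of \eqref{eq:dmft}--\eqref{eq:out}. The two definitions of $\epsilon_\ell$ agree.
\end{lemma}

\begin{proof}
Take $H,G,\Delta$ from the flow and solve \eqref{eq:resp} by iteration. The resulting series has at most exponentially many $n$-fold compositions of the source kernels. On $[0,T]$, each is bounded by $M^nT^{n-1}/(n-1)!$ for a constant $M$, so the series converges uniformly.

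Keep the boundary values of $h$ and $g$, and define $\tilde h,\tilde g$ by the linear Volterra system
\[
\tilde h^\ell=a_{\ell-1}\tilde h^{\ell-1}+\gamma_0C^\ell\tilde g^\ell,\qquad\tilde g^\ell=b_\ell\tilde g^{\ell+1}+\gamma_0D^\ell\tilde h^\ell .
\]
Solve within layer $\ell$ and use \eqref{eq:cuntz}. This gives $b_\ell^*\tilde h^\ell=\gamma_0A^\ell\tilde g^{\ell+1}$, and hence
\[
\tilde h^{\ell+1}_\mu(t)=(a_\ell+b_\ell^*)\tilde h^\ell_\mu(t)+\gamma_0\int_0^t\sum_\alpha H^\ell_{\mu\alpha}(t,s)\Delta_\alpha(s)\,\tilde g^{\ell+1}(s)\,ds .
\]
There is a symmetric identity for $\tilde g$. By \eqref{eq:flow}, the pair $(h,g)$ solves these same linear Volterra equations, so $(\tilde h,\tilde g)=(h,g)$.

The families $u^\ell=a_{\ell-1}h^{\ell-1}$ and $r^\ell=b_\ell g^{\ell+1}$ are mutually orthogonal, with Gram kernels $H^{\ell-1}$ and $G^{\ell+1}$. Identifying $\cH_\ell$ with a Gaussian Hilbert space yields \eqref{eq:dmft}. Equation \eqref{eq:out} and the formula for $\epsilon_\ell$ follow from \eqref{eq:flow}.

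For uniqueness, sum the recursions for $H,G$ and then those for $C,D$ over the layers. Every kernel becomes its boundary contribution plus causal integrals that are locally Lipschitz in the unknowns. Gronwall's inequality applies.
\end{proof}

\section{Propagation Through Perturbed Gaussian Layers}\label{app:chain}

All constants in this appendix are absolute. A \emph{chain} is a sequence of vectors in consecutive layers among $0,\dots,L$, written as
\[
v_{j+1}=(a+b^*)v_j+\delta_j,\qquad 0\le j<k .
\]
We suppress layer indices on $a$ and $b$. Put $n_j=|v_j|$, $m_j=|b^*v_j|$ and $\sigma_j=m_j/n_j$. A chain starting in layer $0$ has $m_0=0$. Exchanging $a$ and $b$ gives the same notions for backward chains.

The next lemma uses only \eqref{eq:cuntz}. It therefore also holds after complexification, or after tensoring with another Hilbert space.

\begin{lemma}\label{lem:chain}
Let $\nu_0=m_0+\sum_{j<k}|\delta_j|$ and $S^2=\sum_{j=0}^kn_j^2$.
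\begin{enumerate}
\item[(a)] We have $m_k\le\nu_0$ and $n_0-\sqrt k\,\nu_0\le n_k\le n_0+2\sqrt k\,\nu_0$. If $|\delta_j|\le\epsilon_jn_j$, then
\[
n_k\le(n_0+2\sqrt k\,m_0)\exp\Big(2\sqrt k\sum_{j<k}\epsilon_j\Big).
\]
\item[(b)] We have $m_k\le130S/k+2\sum_{j<k}|\delta_j|$.
\item[(c)] If $|\delta_j|\le\epsilon_jn_j$ and all $n_j>0$, then $w_j=n_j/n_{j-1}-(1-\sigma_j^2)^{1/2}$ satisfies
\begin{equation}\label{eq:key}
\sigma_j^2+w_j^2\le(\sigma_{j-1}+\epsilon_{j-1})^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa_j=|a^*v_j|-n_{j-1}$. Decompose both $v_j$ and $v_j-av_{j-1}=b^*v_{j-1}+\delta_{j-1}$ using \eqref{eq:cuntz}. This gives
\begin{equation}\label{eq:two}
n_j^2=m_j^2+(n_{j-1}+\kappa_j)^2,\qquad m_j^2+\kappa_j^2\le(m_{j-1}+|\delta_{j-1}|)^2 .
\end{equation}
The first identity implies $m_j^2+\kappa_j^2=n_{j-1}^2(\sigma_j^2+w_j^2)$, which proves (c).

Put $\nu_j=m_j+\sum_{j\le i<k}|\delta_i|$. By \eqref{eq:two}, $\nu_j^2+\kappa_j^2\le\nu_{j-1}^2$. Thus $\nu_j$ is nonincreasing, and $\sum_{j>i}\kappa_j^2\le\nu_i^2$. Induction with the triangle inequality in $\mathbb R^2$ gives
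\[
n_0-\sum_{j=1}^k|\kappa_j|\le n_k\le\Big(n_0^2+\sum_{j=1}^km_j^2\Big)^{1/2}+\sum_{j=1}^k|\kappa_j| .
\]
Cauchy--Schwarz and the discrete Gronwall inequality now give (a).

For (b), we may assume $m_k\ge2\sum|\delta_j|$. Then $m_j\ge\nu_j/2$ for all $j$, so
\[
n_j^2-n_{j-1}^2\ge\nu_j^2/4-2n_{j-1}|\kappa_j| .
\]
Let $j\ge1$ maximize $Q=j\nu_j$. If $j<8$, then $Q\le14S$. Otherwise put $r=\lfloor j/4\rfloor\ge j/8$ and $i=j-2r\ge j/2$. Choose $i'\in(j-r,j]$ with $n_{i'}^2\le S^2/r$. Summing the last display over $(i,i']$ gives $r\nu_j^2/4\le S^2/r+2S\nu_i$. Since $\nu_i\le2Q/j$, we get $Q^2\le256S^2+128SQ$. Hence $km_k\le Q\le130S$.
\end{proof}

The next lemma contains two lower bounds on the NTK. The first is stronger, but only applies in directions where the predictor is already large. The second holds in every direction.

\begin{lemma}\label{lem:pl}
Let $\rho=1+L\|V\|\le L/8$, and let $x\in\cH_0$ be a unit vector.
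\begin{enumerate}
\item[(a)] We have $\sqrt L\,|\beta\cdot x|\le\sqrt2\,\rho\,|h^L(x)|$ and $\sqrt L\,|\beta|\le\exp(C\rho^{2/3})$.
\item[(b)] If $\sqrt L\,|\beta\cdot x|\ge1$, then $\cK(x)\gtrsim L^2(\beta\cdot x)^2\rho^{-2/3}$.
\item[(c)] In all cases, $\cK(x)\gtrsim L^2|\beta|^2\rho^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b), assume $\beta\cdot x\ne0$. Let $\sigma_\ell$ belong to the chain $h^\ell=h^\ell(x)$, and let $\bar\sigma_\ell=|a^*g^\ell|/|g^\ell|$ belong to the backward chain. By \eqref{eq:key},
\[
|\beta\cdot x|\le(\sigma_L+\epsilon_L)|h^L|\le\sum_\ell\epsilon_\ell\,|h^L|\le\sqrt{2/L}\,\rho\,|h^L| .
\]
Likewise, $|\beta|\le\sqrt{2/L}\,\rho\,|g^1|$.

Write $\|\sigma\|^2=\sum_{\ell=1}^L\sigma_\ell^2$. Summing \eqref{eq:key} gives $\sum w_\ell^2\le2\|\sigma\|\|V\|+\|V\|^2$. Moreover, $w_\ell\ge\log(n_\ell/n_{\ell-1})+\sigma_\ell^2/2$. Therefore
\[
\log|h^L|+\tfrac12\|\sigma\|^2\le\sum_\ell w_\ell\le(2\rho\|\sigma\|+\rho)^{1/2}\le\tfrac14\|\sigma\|^2+C\rho^{2/3}.
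\]
This proves (a). The same inequality holds for $g^1$ and $\bar\sigma$.

Under the hypothesis of (b), both $|h^L|$ and $|g^1|$ are at least $1/(\sqrt2\rho)$. Hence $\|\sigma\|^2+\|\bar\sigma\|^2\lesssim\rho^{2/3}$. By \eqref{eq:cuntz} and $\|W_\ell\|\le3$,
\begin{equation}\label{eq:overlap}
|\beta\cdot x|=|\langle b^*g^\ell,b^*h^\ell\rangle+\langle a^*g^\ell,a^*h^\ell\rangle|\le3(\sigma_\ell+\bar\sigma_\ell)|h^\ell||g^{\ell+1}| .
\end{equation}
Summing over $1\le\ell\le L$ and applying Cauchy--Schwarz gives (b).

For (c), let $k=\lfloor L/(4\rho)\rfloor\ge L/(8\rho)$, so that $k\|V\|\le\frac14$. Lemma~\ref{lem:chain}(a) gives $|h^\ell(x)|\ge1-\frac14e^{1/2}\ge\frac12$ for $\ell\le k$. Thus $\cK(x)\ge S^2/4$, where $S^2=\sum_{\ell=1}^{k+1}|g^\ell|^2$. Apply Lemma~\ref{lem:chain}(b) to the backward chain $g^{k+1},\dots,g^1$:
\[
|\beta|\le|a_0^*g^1|+\epsilon_0|g^1|\le130S/k+3\|V\|S\lesssim S/k .\qedhere
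\]
\end{proof}

Inequalities between vectors or operators will be understood entrywise in the walk basis. A \emph{positive $\epsilon$-chain} is a chain from layer $0$ with $v_0\ne0$, $v_0\ge0$, $\delta_j\ge0$ and $|\delta_j|\le\epsilon n_j$.

\begin{lemma}\label{lem:pos}
For a positive $\epsilon$-chain with $\epsilon\le1$, the norms $n_j$ are nondecreasing, and
\[
\sigma_j\le2\epsilon^{1/3},\qquad n_{j+k}\le Ce^{Ck\epsilon^{2/3}}n_j,\qquad n_k\le e^{Ck\epsilon^{2/3}}n_0 .
\]
\end{lemma}

\begin{proof}
Positivity gives $a^*v_j\ge v_{j-1}$. Hence $n_j/n_{j-1}\ge(1-\sigma_j^2)^{-1/2}$, and so $w_j\ge\sigma_j^2$. By \eqref{eq:key}, $\sigma_j^2+\sigma_j^4\le(\sigma_{j-1}+\epsilon)^2$. This preserves the bound $\sigma_j\le2\epsilon^{1/3}$.

By Lemma~\ref{lem:chain}(a), any $k\le\epsilon^{-2/3}$ consecutive steps multiply the norm by at most $5e^2$. The first $k\le\epsilon^{-2/3}$ steps multiply it by at most $\exp(2k\epsilon^{2/3})$, since $m_0=0$. Iterating gives both growth bounds.
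\end{proof}

\section{Whitened Data: Proof of Theorem~\ref{thm:ker}}\label{app:white}

\subsection{The Unit Flow}

Fix a unit vector $x$, and include it in the basis of $\cH_0$. Write $h^\ell=h^\ell(x)$ and $F=\beta\cdot x$. The \emph{unit flow} is
\[
\frac{dV_\ell}{d\tau}=g^{\ell+1}\otimes h^\ell,\qquad V(0)=0 .
\]
It involves only walks starting from $x$ or from the output, so it does not depend on the data. Its Gram kernels $H^\ell(t,s)$ and $G^\ell(t,s)$ are scalars. They solve \eqref{eq:dmft}--\eqref{eq:resp} with $P=1$ and $K^x=\gamma_0=\Delta=1$, by the proof of Lemma~\ref{lem:op}. Reflecting the layers gives $G^{L+1-\ell}=H^\ell$ and $\epsilon_\ell=\epsilon_{L-\ell}$.

The vector field has nonnegative coefficients. All entries of $V,h,g$ are therefore nonnegative and nondecreasing, with nonnegative Taylor coefficients at $0$. Furthermore,
\begin{equation}\label{eq:unit}
F'=\cK(x)\ge L+1,\qquad\|V\|^2\le\tau F .
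\end{equation}
The flow thus continues until $F$ tends to infinity. Define
\[
E(\tau)=2\int_0^\tau F(s)\,ds=H^1(\tau,\tau)-1 .
\]
The second equality holds because $dh^1/d\tau=g^1$.

For $K^x=I$, take $x=|y|^{-1}\sum_\mu y_\mu x_\mu$. Then \eqref{eq:flow} is the unit flow under the time change $\dot\tau=\gamma_0|y|-F(\tau)$. Training ends where $\sqrt LF=\Gamma$, and there $K_y=F'$.

We will use one inequality repeatedly. Put $p^{\ell+1}=h^{\ell+1}-a_\ell h^\ell$. Then
\[
p^{\ell+1}(t)=b_\ell^*p^\ell(t)+\int_0^tH^\ell(t,s)g^{\ell+1}(s)\,ds ,
\]
where the first term is absent for $\ell=0$. Since $b_\ell^*g^\ell\ge g^{\ell+1}$ for $\ell\ge1$, induction gives
\begin{equation}\label{eq:p}
p^{k+1}(t)\ge\sum_{j=0}^k\int_0^tH^j(t,s)g^{k+1}(s)\,ds\qquad(0\le k\le L).
\end{equation}
Pairing this with $g^{k+1}(t)$ yields
\begin{equation}\label{eq:cutlayer}
F(t)\ge\sum_{j=0}^k\int_0^tH^j(t,s)G^{k+1}(t,s)\,ds .
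\end{equation}

\subsection{Displacement of Each Layer}

Let $\epsilon=\max_\ell\epsilon_\ell(\tau)$ and $\lambda=\max(\sqrt E,1/L)$. We claim that, for a small absolute constant $\lambda_0$,
\begin{equation}\label{eq:eps}
\epsilon\le C\lambda^{3/2}<1\qquad\text{whenever }\lambda\le\lambda_0 .
\end{equation}
Suppose $0<\epsilon\le1$. By reflection, the maximum is attained at some $k\ge L/2$. For $j\le k$, set $X_j=\int_0^\tau h^j(s)\otimes g^{k+1}(s)\,ds$, so that $X_k=V_k^*$. Because $0\le V_j(s)\le V_j(\tau)$,
\[
0\le X_{j+1}-(a_j+b_j^*)X_j\le V_j(\tau)X_j .
\]
Thus $(X_j)$ is a positive $\epsilon$-chain in the Hilbert--Schmidt norm. Lemma~\ref{lem:pos} gives $\|X_j\|\gtrsim\epsilon$ for $k-j\le\epsilon^{-2/3}$. Integrate \eqref{eq:cutlayer}, using the symmetry of both kernels in their time arguments:
\[
E\ge\sum_{j=0}^k\|X_j\|^2\gtrsim\min(L,\epsilon^{-2/3})\,\epsilon^2 .
\]
Hence $\epsilon\le C\lambda^{3/2}$. For small $\lambda_0$, continuity removes the assumption $\epsilon\le1$ and proves \eqref{eq:eps}.

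\subsection{Relating the Displacement to the Output}

Both $h$ and $g$ are positive $\epsilon$-chains. By \eqref{eq:overlap} and Lemma~\ref{lem:pos},
\begin{equation}\label{eq:Fup}
F\le12\epsilon^{1/3}|h^\ell||g^{\ell+1}|\qquad(1\le\ell\le L).
\end{equation}
Together with \eqref{eq:eps}, this gives $F'\gtrsim LF^2/\lambda$.

When $E\ge L^{-2}$, we have $\lambda\,d\lambda=F\,d\tau$, and so $d\log F/d\lambda\gtrsim L$. Also $d(F^2)/dE=F'\ge L$, so $\sqrt LF\ge1$ at $E=L^{-2}$. Consequently,
\[
\log(\sqrt LF)\gtrsim L\lambda-1\qquad(L^{-1}<\lambda\le\lambda_0).
\]
For small $c_0$, the range $\Gamma_0\le\Gamma\le e^{c_0L}$ therefore keeps $\lambda<\lambda_0$ throughout training.

In the other direction, \eqref{eq:Fup} with $\ell=L$ and Lemma~\ref{lem:pos} give
\[
\Gamma\le12(L\epsilon^{2/3})^{1/2}\exp(CL\epsilon^{2/3}).
\]
For large $\Gamma_0$, these bounds imply that at the end of training $\lambda=\sqrt E$ and
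\[
\log\Gamma\lesssim L\epsilon^{2/3}\lesssim L\sqrt E\lesssim\log\Gamma .
\]
This proves (a). Lemma~\ref{lem:pos} gives the upper bound in (b). Equation \eqref{eq:Fup} and reflection give (d), which includes the lower bound in (c).

\subsection{Growth Through the Layers}

For $s\le t'\le t$, monotonicity gives $\langle g^{k+1}(s),h^{k+1}(t')\rangle\ge F(s)$. Pair $h^{k+1}(t)=a_kh^k(t)+p^{k+1}(t)$ with $h^{k+1}(t')$, and use \eqref{eq:p}. For $k<L$, this gives
\[
H^{k+1}(t,t')\ge H^k(t,t')+\sum_{j=0}^k\int_0^{t'}H^j(t,s)F(s)\,ds .
\]
Iterating from $H^0=1$, we obtain
\[
H^\ell(t,t')\ge\sum_{n\ge0}\binom{\ell+n}{2n}\frac{(E(t')/2)^n}{n!}.
\]
For $1\le n\le\ell$, the $n$th term is at least $(\ell^2E/(8n^3))^n$. Choose $n=\lfloor(\ell^2E/16)^{1/3}\rfloor$. Then, at every time during training,
\begin{equation}\label{eq:growth}
H^\ell(s,s)\ge\tfrac12\exp\Big(c\big(\ell\sqrt{E(s)}\big)^{2/3}\Big).
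\end{equation}
This completes (b).

\subsection{Upper Bound for the Last Kernel}

By Lemma~\ref{lem:chain}(a), a product of $k$ unperturbed hidden layers has norm at most $1+2\sqrt k$. Expand $h^L$ according to the last factor $V_j$ that occurs:
\begin{equation}\label{eq:last}
|h^L(\tau)|\le1+3\sum_{j=0}^{L-1}\sqrt{L-j}\int_0^\tau H^j(\tau,s)\,|g^{j+1}(s)|\,ds .
\end{equation}
Split time into the sets $J_i=\{s:2^i\le L\lambda(s)<2^{i+1}\}$, $i\ge0$. Put $r_i=\lceil L2^{-i}\rceil$, which is at most $2L2^{-i}$ whenever $J_i$ is nonempty. For each $i$, split the layers into blocks $nr_i<L-j\le(n+1)r_i$, $n\ge0$.

Fix one nonempty block and $s\in J_i$, and put $k=L-nr_i$. We need three estimates.
\begin{itemize}
\item By \eqref{eq:eps}, $r_i\epsilon(s)^{2/3}\lesssim1$. Lemma~\ref{lem:pos} therefore gives $|g^{j+1}(s)|\lesssim|g^{k+1}(s)|$ on the block.
\item By reflection and \eqref{eq:growth}, $|g^{k+1}(s)|\gtrsim\exp(cn^{2/3})$. Here $r_i\sqrt{E(s)}\ge1$ if $i\ge1$, while only $n=0$ occurs if $i=0$.
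\item Monotonicity in time gives $|g^{k+1}(s)|^2\le G^{k+1}(\tau,s)$.
\end{itemize}
It follows that $|g^{j+1}(s)|\lesssim\exp(-cn^{2/3})G^{k+1}(\tau,s)$. By \eqref{eq:cutlayer}, this block and $J_i$ contribute at most
\[
C\sqrt{(n+1)r_i}\,\exp(-cn^{2/3})\,F(\tau)
\]
to \eqref{eq:last}. Summing over $n$ and $i$ gives $|h^L|\le1+C\sqrt LF\lesssim\Gamma$. This completes (c) and the proof of Theorem~\ref{thm:ker}.\qed

\section{Arbitrary Data: Proof of Theorem~\ref{thm:cut}}\label{app:cut}

\subsection{The Plateau}

Rescale the weights and the predictor by $U=LV$ and $\Phi(U)=\sqrt L\,\beta(U/L)$. For unit $x$, Lemma~\ref{lem:chain}(a) gives
\[
|\beta\cdot x|\le\sum_{\ell=0}^L\epsilon_\ell|h^\ell(x)|,\qquad |h^\ell(x)|\le e^{2\|U\|}.
\]
Hence $|\Phi(U)|\le\sqrt2\,\|U\|e^{2\|U\|}$, and this also holds for complex $U$. By Cauchy's estimates, $\Phi$ and its first two derivatives are bounded on each ball, uniformly in $L$.

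In the time $\theta=L^{3/2}\tau$, the unit flow is $dU/d\theta=\nabla(x\cdot\Phi)$. Its rescaled output is $F_L(\theta)=\sqrt LF(\theta L^{-3/2})$.

\begin{lemma}\label{lem:limit}
The series $\cF$ has radius of convergence $\theta_*\in(0,\infty)$, and $\cF(\theta)\to\infty$ as $\theta\uparrow\theta_*$. Moreover, $F_L\to\cF$ locally uniformly on $[0,\theta_*)$.
\end{lemma}

\begin{proof}
We first show that each Taylor coefficient converges. In the time $\theta$, write the operators of the unit flow as $C^\ell=L^{-1/2}\mathsf c^\ell$ and $D^\ell=L^{-1/2}\mathsf d^\ell$. Equations \eqref{eq:dmft}--\eqref{eq:resp} become
\[
\mathsf c^{\ell+1}=M\mathsf c^\ell+L^{-1}\Theta\odot H^\ell,\qquad
H^\ell=M\big(H^{\ell-1}+L^{-1}\mathsf c^\ell G^{\ell+1}\mathsf c^{\ell\top}\big)M^\top,
\]
with $M=(I-L^{-1}\mathsf c^\ell\mathsf d^\ell)^{-1}$, together with their reflections.

Expand in the two time variables. The degree-$n$ parts of $H,G$ are sums over layers of expressions of lower degree. The degree-$n$ parts of $\mathsf c,\mathsf d$ involve only these and lower-degree parts. The terms of order $L^{-1}$ give Riemann sums for \eqref{eq:cont}, and the remaining terms contribute $O(1/L)$ at each fixed degree. By induction on $n$, all coefficients converge uniformly in the layer. Since $F_L'=L^{-1}\sum_\ell H^\ell G^{\ell+1}$, the coefficients of $F_L$ converge to those of $\cF$.

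Next, let $T_L$ be the inverse function of $F_L$. At a time when $F_L=q$, equation \eqref{eq:unit} gives $\theta\le q$ and $\|U\|\le q$. Hence $1\le F_L'\le C(q)$, with $C(q)$ locally bounded and independent of $L$. For $1\le q\le L/8-1$, Lemma~\ref{lem:pl}(b) also gives $F_L'\gtrsim q^{4/3}$.

Every subsequence of $(T_L)$ therefore has a further subsequence converging locally uniformly to a continuous, strictly increasing, bounded function $T$. Along it, $F_L\to T^{-1}$ locally uniformly on $[0,T(\infty))$.

Each $F_L$ is real analytic and has nonnegative Taylor coefficients. By Pringsheim's theorem, its series converges throughout its interval of existence. Positivity then makes the series locally uniformly bounded in the disk $|\theta|<T(\infty)$. By Montel's theorem and convergence of the coefficients, $T^{-1}=\cF$. As $T^{-1}$ diverges at $T(\infty)$, this number is the radius of convergence of $\cF$. It is thus independent of the subsequence.
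\end{proof}

From now on, constants may depend on the data and on $\gamma_0$. The operator $\Sigma=\sum_\mu x_\mu x_\mu^\top$ is positive definite on $\cH_0$. Let $\beta_*$ satisfy $\beta_*\cdot x_\mu=\gamma_0\hat y_\mu$. Then
\[
\xi=\xi_0-\Sigma\beta,\qquad \xi_0=\Sigma\beta_*,\qquad|\xi_0|=\gamma_0\sqrt{y^\top K^xy}.
\]
Put $\cJ=\gamma_0^2(\cL-\cL_*)$, $\cJ_0=\cJ(0)$ and $R=\cJ_0-\cJ$. We have
\begin{equation}\label{eq:R}
|\xi|^2\asymp\cJ,\qquad R=\xi_0\cdot\beta-\tfrac12\beta^\top\Sigma\beta,\qquad\dot R=\|\dot V\|^2=\cK(\xi).
\end{equation}
With $x=\xi_0/|\xi_0|$ and $\theta=t/t_L$, the true flow is
\[
\frac{dU}{d\theta}=\nabla\Phi(U)^*\Big(x-\frac{\Sigma\Phi(U)}{\sqrt L\,|\xi_0|}\Big).
\]
On a compact subset of $[0,\theta_*)$, the unit flow stays in a fixed ball, by Lemma~\ref{lem:limit} and \eqref{eq:unit}. The uniform derivative bounds and Gronwall's inequality keep the true flow within $O(L^{-1/2})$ of it. Thus, for each $\theta<\theta_*$,
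\begin{equation}\label{eq:plateau}
\sqrt L\,R(\theta t_L)\to|\xi_0|\cF(\theta),\qquad L\|V(\theta t_L)\|=O(1).
\end{equation}
This proves the first half of (a).

\subsection{The Weights Remain Near Initialization}

Let $\rho=1+L\|V\|$. Suppose that $\rho\le L/8$ and $\sqrt LR\ge C_1$, for a sufficiently large constant $C_1\ge1$. There are two cases.

If $\beta^\top\Sigma\beta\le R$, then $\xi\cdot\beta=R-\frac12\beta^\top\Sigma\beta\ge R/2$. Since $\xi$ is bounded, Lemma~\ref{lem:pl}(b) applies to $\xi/|\xi|$. Otherwise $|\beta|^2\gtrsim R$, and we use Lemma~\ref{lem:pl}(c). Together, the two cases give
\begin{equation}\label{eq:PL}
\dot R\gtrsim L^2\min\big(R^2\rho^{-2/3},\;R\cJ\rho^{-2}\big).
\end{equation}
By \eqref{eq:R}, $\dot\rho\le L\dot R^{1/2}$ almost everywhere. Therefore $Z=\rho^{2/3}$ satisfies
\[
\dot Z\lesssim\frac{\dot R}{R}+Z\,\frac{\dot R}{\sqrt{R(\cJ_0-R)}} .
\]
The coefficient of $Z$ has time integral at most $\pi$.

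By \eqref{eq:plateau}, we can fix $\theta_1<\theta_*$ such that, for large $L$, we have $C_1\le\sqrt LR\lesssim1$ and $Z\lesssim1$ at time $\theta_1t_L$. Gronwall's inequality then gives
\begin{equation}\label{eq:rho}
\rho^{2/3}\lesssim\log(2\sqrt LR)\lesssim\log L\qquad(t\ge\theta_1t_L).
\end{equation}
For large $L$ this bound is strictly stronger than $\rho\le L/8$. By continuity, \eqref{eq:PL} and \eqref{eq:rho} hold for all $t\ge\theta_1t_L$.

\subsection{The Drop and the Final Kernels}

While $R\le\cJ_0/2$, equations \eqref{eq:PL} and \eqref{eq:rho} give $\dot R\gtrsim L^2R^2/\log^3(2\sqrt LR)$. For large fixed $q$, the time needed to go from $R=q/\sqrt L$ to $R=\cJ_0/2$ is therefore at most
\[
CL^{-3/2}\int_q^\infty\frac{\log^3(2v)}{v^2}\,dv .
\]
Once $R\ge\cJ_0/2$, the same equations give
\begin{equation}\label{eq:exp}
-\dot\cJ\gtrsim\frac{L^2}{\log^3L}\,\cJ .
\end{equation}
By \eqref{eq:plateau} and the divergence of $\cF$, every fixed level $q$ is reached before time $\theta_*t_L$ when $L$ is large. The integral above tends to zero as $q\to\infty$. Together with \eqref{eq:exp}, this proves the second half of (a).

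When $\delta\le\Lambda_L\le1-\delta$, both $R$ and $\cJ$ are at least $\delta\cJ_0$. Equation \eqref{eq:PL} then gives $\dot R\ge c_\delta L^2/\log^3L$, which proves (b).

At fixed large $L$, the weights are bounded and $\|\dot V\|\le C(L)\sqrt\cJ$. By \eqref{eq:exp}, $V$ converges and $\beta\to\beta_*\ne0$. Equation \eqref{eq:rho} gives $\rho\lesssim\log^{3/2}L$ in the limit. Conversely, Lemma~\ref{lem:pl}(a) shows that every $V$ with $\beta=\beta_*$ has $\rho\gtrsim\log^{3/2}L$. This proves the displacement estimate in (c), and its optimality.

Finally, for $x=\sum_\mu v_\mu x_\mu$ we have
\[
|x|^2=v^\top K^xv,\qquad |h^L(x)|^2=v^\top H^Lv,\qquad\cK(x)=v^\top K^{NTK}v,\qquad\beta_*\cdot x=\gamma_0\hat y\cdot v .
\]
Parts (a) and (c) of Lemma~\ref{lem:pl} give the two matrix inequalities. Part (b), applied to $\beta_*/|\beta_*|$, gives the bound on $\|K^{NTK}\|$.\qed

\section{Gradient Independence: Proof of Proposition~\ref{prop:gi}}\label{app:gi}

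The fields are linear in the input. We may therefore regard $H^\ell$ as a matrix on $\cH_0$, initially equal to $I$. Work on the maximal time interval on which all $H^\ell(t,s)$ and $G^\ell(t,s)$ are within $\frac12$ of their initial values.

On this interval $K^{NTK}\succeq\frac L4K^x$, so $\int|\xi|\,dt=O(1/L)$. When $A=B=0$, equation \eqref{eq:dmft} then shows that $h^\ell-u^\ell$ and $g^\ell-r^\ell$ are $O(1/L)$ in mean-square norm. Independence gives $\langle u^\ell g^\ell\rangle=\langle u^\ell(g^\ell-r^\ell)\rangle=O(1/L)$. Substituting into the equation for $h^\ell$ yields $\langle u^\ell(h^\ell-u^\ell)\rangle=O(L^{-2})$.

Hence $H^\ell-H^{\ell-1}=O(L^{-2})$, and similarly $G^\ell-G^{\ell+1}=O(L^{-2})$. Summing over layers gives deviations $O(1/L)$. For large $L$ these are below $\frac12$, so the interval is all of $[0,\infty)$.\qed

\end{document}
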